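# How many preference orders does a natural extension need? Stabilisation under E-admissibility and explosion under maximality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many preference orders are needed to represent the natural extension of $n$ random choices, with $d\ge3$ states. This number is the size of the simplified generator of Decadt, Erreygers and De Bock, who saw it level off for E-admissibility and for maximality and asked whether this continues. We show that the natural extension always converges to the choice function that made the choices. However, if this function is not vacuous on pairs, the number of orders stays bounded if and only if the choices follow E-admissibility for finitely many mass functions. For E-admissibility with an arbitrary set of mass functions, the number is at most polynomial in $n$. For maximality with a full-dimensional polytope of positive mass functions, its logarithm has order $(\log n)^{(d-2)^2/d}$, so the number is superpolynomial from five states onwards.

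## 1. Introduction

A decision-maker whose probabilities are imprecise has several decision rules at her disposal, of which maximality and E-admissibility are the best known [1]. Coherent choice functions cover both: they keep the options that are undominated for at least one preference order in some set [2]. They also support conservative inference. The natural extension of a list of past choices rejects an option only if every order that is compatible with those choices does.

Decadt, Erreygers and De Bock [3] compute this extension by listing compatible orders in a *disjunctive generator*. The list is exponentially long at first, and they develop rules to shorten it. In experiments with up to thirty random choices, the shortened list appeared to stabilise, for maximality as well as for E-admissibility. They ask whether this trend continues and why, whether it signals convergence to the true model, and whether their generator is the simplest possible.

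We answer these questions. Their generator is a smallest one, and its size $s_n$ after $n$ choices is the least number of orders that can represent the natural extension. The natural extension converges for every coherent choice function. The behaviour of $s_n$, on the other hand, separates the decision rules:

| Choices made with | Number of orders $s_n$ |
|---|---|
| E-admissibility, $r$ mass functions | eventually exactly $r$ |
| E-admissibility, any set of mass functions | eventually at most $n^{\kappa}$ |
| maximality, polytope | $\exp\Theta\big((\log n)^{(d-2)^2/d}\big)$ |
| maximality, smooth and positively curved credal set | $\exp\Theta\big(n^{(1-2/d)^2}\big)$ |

The first two rows hold almost surely. The last two hold in probability, for full-dimensional credal sets in the interior of the simplex. Among choice functions that are not vacuous on pairs, the first row is the only bounded case. So the stabilisation is real for E-admissibility, but cannot last for maximality. This reverses what the models themselves suggest. Maximality is described by one order, yet its natural extensions may need superpolynomially many. E-admissibility may involve a continuum of orders, yet polynomially many suffice.

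The natural extension of choice functions was studied in [4], and earlier algorithms for it and for its E-admissible variant appear in [5, 6]. To our knowledge, the size of the simplified generator has so far been examined only experimentally. Seidenfeld et al. [7] identify a set of probabilities from its entire choice function, and Chambers et al. [8] recover a single preference from growing finite data sets. Our analysis of maximality uses the random polytope estimates of Bárány and Larman [9, 10] and the entropy of convex sets [11, 12]. One of its ingredients is a variant of the count of convex subsets of a random sample by Balko et al. [13].

Section 2 identifies the simplest generator and describes it geometrically. Section 3 introduces random assessments and proves convergence. Section 4 characterises stabilisation. Sections 5 and 6 treat E-admissibility and maximality, and Section 7 lists what remains open.

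## 2. Choice functions and their simplest generators

Options are vectors in $\mathbb R^d$, with one coordinate per state and $d\ge3$. Real numbers are identified with constant options. Let $\mathscr V_{>0}$ be the set of non-zero options without negative coordinates. We identify a *preference order* with its set of desirable options: a convex cone $D$ that includes $\mathscr V_{>0}$ and does not contain $0$. From a finite non-empty option set $A$, it chooses
$$C_D(A)=\{u\in A:(A-u)\cap D=\emptyset\}.$$
A choice function is *coherent* if it equals $C_{\mathcal O}=\bigcup_{D\in\mathcal O}C_D$ for a non-empty set $\mathcal O$ of orders.

Let $\Delta$ be the simplex of mass functions. We view an option $h$ as the affine function $h(p)=\sum_xp(x)h(x)$ on the affine hull of $\Delta$. Interiors and boundaries of sets of mass functions are taken in this hull. An option is *positive on* a set $Q$ if it is strictly positive at every point of $Q$, and otherwise it *cuts* $Q$. It *crosses* $Q$ if it cuts $Q$ but is positive at some point of $Q$.

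*Maximality* for a non-empty compact convex set $M\subseteq\Delta$ uses one order, consisting of $\mathscr V_{>0}$ and the options that are positive on $M$. *E-admissibility* for a non-empty set $P\subseteq\Delta$ uses these orders for all singletons $\{p\}$ with $p\in P$.

An *assessment* $\mathcal A$ is a finite set of pairs $(V,W)$ of disjoint option sets, stating that the options in $W$ are rejected from $V\cup W$. Each $w\in W$ gives a *clause*
$$\{a-w:a\in V\cup W,\ a\ne w\}.$$
An order is *compatible* with $\mathcal A$ if it contains a member of every clause. If there are compatible orders, $\mathcal A$ is *consistent*, and the set of all of them defines the *natural extension* $C_{\mathcal A}$.

**Running Example 2.1.** Take three states, $M=\{p\in\Delta:\frac3{10}\le p_1\le\frac25,\ p_2\ge\frac15,\ p_3\ge\frac15\}$, $h=(3,-1,-1)$ and $h'=(-6,3,3)$. Then $h(p)=4p_1-1$ is positive on $M$, whereas $h'(p)=3-9p_1$ and $h-h'$ cross $M$. So maximality rejects only $0$ from $\{0,h,h'\}$. This gives the single clause $\{h,h'\}$. ◊

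### 2.1. The simplest generator

For a set $G$ of options, let $\mathcal N(G)$ consist of the positive linear combinations of elements of $G\cup\mathscr V_{>0}$. We call $G$ *consistent* if $0\notin\mathcal N(G)$. In that case $\mathcal N(G)$ is the smallest order that includes $G$.

A *(disjunctive) generator* is a finite set of finite option sets. It represents the orders that include one of its members. Its natural extension is therefore $C_{\mathcal O}$, where $\mathcal O$ consists of the $\mathcal N(G)$ for its consistent members $G$. The full simplification method [3, Algorithms 6 and 8] returns a generator that represents exactly the compatible orders. Its members are consistent, and their cones $\mathcal N(G)$ are pairwise incomparable.

A *selection* is a set obtained by picking one member from each clause. An order is compatible if and only if it includes a selection. So a consistent assessment has finitely many minimal compatible orders $D_1,\dots,D_s$, each of the form $\mathcal N(G)$ for a selection $G$, and every compatible order includes one of them. We write $s(\mathcal A)=s$.

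**Proposition 2.2.** *The number $s(\mathcal A)$ is the least size of a set of orders $\mathcal O$ with $C_{\mathcal O}=C_{\mathcal A}$, and the least size of a generator with natural extension $C_{\mathcal A}$. The full simplification method attains it.*

*Proof.* Larger orders choose fewer options, so $D_1,\dots,D_s$ define $C_{\mathcal A}$. Conversely, let $C_{\mathcal O}=C_{\mathcal A}$. Then all orders in $\mathcal O$ are compatible. Fix $i$, and pick $g_j\in D_j\setminus D_i$ for each $j\ne i$. The order $D_i$ chooses $0$ from $\{0\}\cup\{g_j:j\ne i\}$, and hence so does some $D\in\mathcal O$. This $D$ includes no $D_j$ with $j\neq i$, so it includes $D_i$. Different $i$ thus give different $D$, and $|\mathcal O|\ge s$. The same bound for generators follows.

The cones returned by the method are compatible and incomparable, and every compatible order includes one of them. They are therefore exactly $D_1,\dots,D_s$. ∎

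### 2.2. Cells

A non-empty set $Q\subseteq\Delta$ *survives* $\mathcal A$ if every clause has a member that is positive on $Q$. A *cell* is an inclusion-maximal surviving set.

**Lemma 2.3.** *Let $\mathcal A$ be consistent, and suppose that no member of a clause has a zero coordinate. Then there are $s(\mathcal A)$ cells, each convex and relatively open in $\Delta$. If $u\in C_{\mathcal A}(A)$, then some cell is cut by all options in $A-u$.*

*Proof.* For a selection $G$, let $Q(G)=\{p\in\Delta:g(p)>0\text{ for all }g\in G\}$. The cells are the maximal non-empty sets of this form. By the theorem of the alternative, $Q(G)\ne\emptyset$ if and only if $G$ is consistent. In that case, Farkas's lemma shows that every option that is positive on $Q(G)$ belongs to $\mathcal N(G)$. Conversely, every element of $\mathcal N(G)$ without zero coordinates is positive on $Q(G)$. Hence $\mathcal N(G')\subseteq\mathcal N(G)$ if and only if $Q(G)\subseteq Q(G')$, for consistent selections $G$ and $G'$. So cells correspond to minimal compatible orders. Finally, if such an order $\mathcal N(G)$ misses $A-u$, then no option in $A-u$ is positive on $Q(G)$. ∎

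We will use this lemma in two ways. Two cells whose union survives are equal. And if $N$ sets survive but no union of two of them does, then $s(\mathcal A)\ge N$.

**Running Example 2.4.** The cells are $\{p_1>\frac14\}$ and $\{p_1<\frac13\}$. The first includes $M$. The second gives up part of $M$, in exchange for mass functions that the first excludes. ◊

## 3. Random assessments and convergence

### 3.1. Set-up

Fix a coherent choice function $C=C_{\mathcal O}$ and an integer $m\ge3$. Let $A_1,A_2,\dots$ be independent and identically distributed option sets. Their size has a distribution on $\{2,\dots,m\}$ that gives $m$ positive probability. Given the size, the options are independent and uniform on $[0,1]^d$. We study
$$\mathcal A_n=\{(C(A_\ell),A_\ell\setminus C(A_\ell)):\ell\le n\},\qquad s_n=s(\mathcal A_n).$$
The experiments in [3] have $d=4$ and $m=8$. Lemma 2.3 applies almost surely. Throughout, $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line.

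The *shape* of a sampled set $(u_0,\dots,u_j)$ is $(u_1-u_0,\dots,u_j-u_0)$. Given the size, the shape has a density that vanishes outside $[-1,1]^{dj}$, is at most $1$, and is at least $2^{-d}$ on $[-\frac14,\frac14]^{dj}$. Multiplying a shape by a positive number affects neither choices nor signs. We may therefore prescribe shapes in any fixed bounded region, on the understanding that they are multiplied by a small fixed factor. For a Borel set $E$ of such shapes,
$$c\operatorname{vol}(E)\le\Pr(\text{the shape lies in }E\mid\text{the size is }j+1)\le K\operatorname{vol}(E).\tag{1}$$
A *filler* is an entry of a shape that is taken from a fixed bounded open set. Unless stated otherwise, fillers are negative in every state and only serve to bring the size up to $m$.

An option set $A$ *refutes* $Q$ if one of the clauses of $(C(A),A\setminus C(A))$ has only members that cut $Q$. Let $\mu(Q)$ be the probability that $A_1$ refutes $Q$.

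We need the following consequence of the Vapnik–Chervonenkis relative deviation inequalities [14, Theorem 5.1].

**Lemma 3.1.** *Consider a family of events concerning one option set, which splits any $n\ge2$ option sets in at most $n^{K_0}$ ways. Let $N_n(E)$ count the $\ell\le n$ for which $A_\ell$ is in $E$. There is a $K$, depending only on $K_0$, such that with probability at least $1-n^{-2}$, every event $E$ in the family satisfies*
$$N_n(E)\le2n\Pr(E)+K\log n\quad\text{and}\quad n\Pr(E)\le2N_n(E)+K\log n.$$

All our families are indexed by a bounded number of points. Their events are decided by $C(A)$ and by the signs, at those points, of the differences between options in $A$. The hypothesis holds because $Kn$ affine functions have only polynomially many sign patterns in dimension $d-1$.

### 3.2. Convergence

For an order $D$, the set $M_D=\{p\in\Delta:g(p)\ge0\text{ for all }g\in D\}$ is non-empty, compact and convex. By separation, $D$ contains every option that is positive on $M_D$. For $w\in A$, define the *margin*
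$$\gamma(A,w)=\inf_{D\in\mathcal O}\ \max_{a\in A\setminus\{w\}}\ \min_{p\in M_D}(a-w)(p).$$
Then $C$ rejects $w$ if the margin is positive and chooses $w$ if it is negative. The margin is continuous in the options, and it decreases by $t$ when we add a constant $t$ to $w$. So almost every option set is *regular*, meaning that none of its margins is zero.

**Theorem 3.2.** *Almost surely, every regular option set $A$ with at most $m$ elements satisfies $C_{\mathcal A_n}(A)=C(A)$ for all sufficiently large $n$.*

For the proof, call a non-empty compact set $Q\subseteq\Delta$ *safe* if, whenever $2\le|A|\le m$ and $\gamma(A,w)>0$, some option in $A-w$ is positive on $Q$. Every $M_D$ with $D\in\mathcal O$ is safe, and so is the convex hull of a safe set. A regular option set with at most $m$ elements never refutes a safe set.

**Lemma 3.3.** *If a non-empty compact set $Q\subseteq\Delta$ is not safe, then there is a non-empty open set of $m$-tuples in the unit cube, each of which refutes all sets in some fixed Hausdorff neighbourhood of $Q$.*

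*Proof.* Take $A$ and $w$ with $\gamma(A,w)>0$ such that all of $A-w$ cuts $Q$. Add a small constant to $w$. The margin stays positive, and each $a-w$ with $a\ne w$ is now strictly negative somewhere on $Q$. Add fillers, then scale and translate into the interior of the cube. All inequalities involved are strict, so they persist under small perturbations. ∎

In particular, limits of safe sets are safe. By Zorn's lemma, every safe set lies in a maximal one, and the maximal ones are convex. Almost surely the sampled $m$-tuples are dense, and then every compact set that is not safe has a neighbourhood that is eventually refuted.

*Proof of Theorem 3.2.* We always have $C(A)\subseteq C_{\mathcal A_n}(A)$. Suppose that $\gamma(A,w)>0$ and that $w\in C_{\mathcal A_n}(A)$ for infinitely many $n$. For these $n$, Lemma 2.3 gives cells $Q_n$ that are cut by all of $A-w$. A subsequence of their closures converges to a compact set $Q$ that is also cut by all of $A-w$. This $Q$ is not safe, so a neighbourhood of it is eventually refuted. That contradicts the survival of $Q_n$. ∎

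## 4. When does the generator stabilise?

Call $C$ *informative* if it rejects $u$ from some regular pair $\{u,v\}$ for which $v-u$ has a negative coordinate. This says that $C$ is not vacuous on pairs. Some condition of this kind is needed below, because the vacuous choice function has $s_n=1$.

**Theorem 4.1.** *Let $C$ be coherent.*

1. *Suppose that, on almost all option sets with at most $m$ elements, $C$ agrees with E-admissibility for a set $P$ of $r$ mass functions. Then almost surely $s_n=r$ for all sufficiently large $n$. Each cell then contains one point of $P$ and has diameter $O(\log n/n)$.*
2. *If $C$ is informative and there is no such finite set $P$, then $\limsup_ns_n=\infty$ almost surely.*

### 4.1. Finitely many mass functions

Let $\mathbb L$ be the space of vectors with coordinate sum zero.

*Proof of Theorem 4.1(1).* We may assume that $C$ is E-admissibility for $P$. We first show that
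$$\mu(\{q\})\ge c\operatorname{dist}(q,P)\quad\text{for all }q\in\Delta.\tag{2}$$
Let $p\in P$ be nearest to $q$, with $\delta=|q-p|>0$ and $e=(q-p)/\delta$. For a small enough $\eta\in(0,1)$ that depends only on $P$, at least a quarter of the unit ball of $\mathbb L$ consists of vectors $\theta$ with
$$\theta\cdot e\le-\eta\quad\text{and}\quad|\theta\cdot(p'-p)|\ge5\eta\ \text{ for all }p'\in P\setminus\{p\}.$$
Suppose that $\delta\le\eta$. Take $h=\theta-\theta(p)+t$ with $0<t<\eta\delta$, and take $h'$ within $\eta$ of $-h-2\eta$ in every state. Then $-\delta\le h(q)<0$, so both $h$ and $h'$ cut $\{q\}$. We have $h(p)>0$. At any other $p'\in P$ we have $|h(p')|\ge4\eta$, so $h$ or $h'$ is positive there. The shape $(h,h',\text{fillers})$ therefore refutes $\{q\}$, and (1) gives (2).

For any $q\notin P$, there is an $h$ that vanishes at $q$ and nowhere on $P$. For small $t>0$, the set $\{0,h-t,-h-t\}$ shows that $\{q\}$ is not safe. Lemma 3.3 and compactness now give (2) for $\delta\ge\eta$.

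By (2), Lemma 3.1 and the Borel–Cantelli lemma, all surviving points eventually lie within $\delta_n=K\log n/n$ of $P$. Cells are convex, so each of them eventually lies in one of the disjoint balls $B(p,\delta_n)$, with $p\in P$.

Next, consider the event that $A_\ell$ has distinct options $w,a,a'$ such that both $a-w$ and $a'-w$ cross the same ball $B(p,\delta_\ell)$. Both differences are then $O(\delta_\ell)$ at $p$, so this event has probability $O(\delta_\ell^2)$. These probabilities are summable, so the event occurs for only finitely many $\ell$. Almost surely no difference vanishes on $P$, and $\delta_n$ eventually decreases to zero. Hence, for all large $n$, no clause of $\mathcal A_n$ has two members that cross the same ball $B(p,\delta_n)$.

Fix such a ball. In each clause, either some member is positive on the whole ball, or only one member is positive anywhere on it. In both cases one member is positive on all surviving subsets of the ball, so their union survives. As $\{p\}$ survives, the ball includes exactly one cell, and that cell contains $p$. ∎

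### 4.2. All other choice functions

*Proof of Theorem 4.1(2).* Almost surely, any given safe set survives forever, whereas the union of two distinct maximal safe sets is eventually refuted. If there are infinitely many maximal safe sets, it follows that $s_n\to\infty$.

Suppose, then, that there are finitely many, $M_1,\dots,M_r$. Each $M_D$ lies in one of them. So $C$ rejects $w$ from a regular set $A$ with $|A|\le m$ if and only if, for each $j$, some option in $A-w$ is positive on $M_j$. By assumption, the $M_j$ are not all singletons. Let $R$ be the convex hull of those that are not, and let $\sigma(h)=\min_Rh$. Since $C$ is informative, some vertex $q$ of $\Delta$ lies outside $R$.

The non-empty open set $\{h:h(q)<\sigma(h)\}$ is covered by the finitely many closed sets $\{h:\min_{M_j}h=\sigma(h)\}$ for the non-singleton $M_j$. So for one of these, say $M$, there is an option $f$ such that $h(q)<\sigma(h)=\min_Mh$ for all $h$ near $f$. We may take $f$ non-constant on $M$, and normalise it so that $\min_Mf=0$ and $\max_Mf=1$.

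Fix $N\ge2$. Choose $x_1,\dots,x_N\in M$ with $1=f(x_1)>\dots>f(x_N)>\frac12$. Let $M_0=\{p\in M:f(p)\le\frac18\}$, and for large $n$ and $l\le N$, put
$$Y_l=(1-\tfrac ln)M_0+\tfrac lnq,\qquad Z_l=\{x_l\}\cup Y_l.$$
For $i<N$, let $t_i=\frac12(f(x_i)+f(x_{i+1}))$. Let $E_i$ be the event that the shape is $(h,h',\text{fillers})$ with
$$\|h-f\|_\infty<\delta,\qquad\frac in<\frac{\sigma(h)}{\sigma(h)-h(q)}<\frac{i+1}n,\qquad\|h'-(t_i-f)\|_\infty<\delta,$$
where $\delta>0$ is small and independent of $n$. Adding a constant to $h$ shifts the numerator of the middle fraction and leaves its denominator unchanged. So $\Pr(E_i)\ge c/n$ by (1). The events $E_i$ are disjoint.

On $E_i$, the minimum of $h$ over $M$ is attained in $M_0$, so $\min_{Y_l}h=\sigma(h)-\frac ln(\sigma(h)-h(q))$. Consequently:

- $h$ is positive on $R$ and at every $x_l$. It is positive on $Y_l$ if and only if $l\le i$.
- $h'$ is positive on every $Y_l$ and at every point of $\Delta$ where $h\le0$. It is positive at $x_l$ if and only if $l>i$.

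It follows that $u_0$ is rejected: $h$ is positive on each non-singleton $M_j$, and $h$ or $h'$ is positive on each singleton. The options $u_1$ and $u_2$ are chosen, because they are strictly best at $x_1$ and at a minimiser of $f$ on $M$, respectively. The remaining options are below $u_0$ in every state. So an option set in $E_i$ refutes no $Z_l$, but it does refute $Z_l\cup Z_{l'}$ whenever $l\le i<l'$.

Let $F$ be the event that an option set refutes some $Z_l$. All points of the $Z_l$ lie within $K/n$ of the safe set $M$. So $F$ requires, almost surely, a difference whose minimum over $M$ lies in $(0,K/n]$. Hence $\Pr(F)\le K/n$.

With probability at least $(1-K/n)^n$, none of $A_1,\dots,A_n$ is in $F$. Given this, they are independent and each $E_i$ still has probability at least $c/n$. So with probability bounded away from zero, $F$ never occurs and every $E_i$ does, and then $s_n\ge N$.

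The event that $s_n\ge N$ infinitely often therefore has positive probability. It is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage zero–one law. Since $N$ is arbitrary, we are done. ∎

## 5. E-admissibility needs polynomially many orders

We now allow any set of mass functions. It need not be finite, convex or connected.

**Theorem 5.1.** *There is a $\kappa$, depending only on $d$ and $m$, such that if $C$ is E-admissibility for any non-empty $P\subseteq\Delta$, then $\Pr(s_n>n^\kappa)\le2n^{-2}$ for all $n\ge2$.*

Closing $P$ changes no margin, so we assume that $P$ is closed. Call a shape *valid* if at every point of $P$ at least one of its entries is positive. This means that $u_0$ is rejected.

For a full-dimensional simplex $T\subseteq\Delta$, let $T^+$ be its dilation about its centroid by the factor $\lambda=2d+1$. A clause is *ambiguous for $T$* if all its members cut $T^+$ and at least two of them cross $T^+$. The next lemma shows that ambiguity is at most a constant factor more likely than refutation. It is here that we use E-admissibility.

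**Lemma 5.2.** *The probability that $A_1$ has a clause that is ambiguous for $T$ is at most $K\mu(T)$, where $K$ depends only on $d$ and $m$.*

*Proof.* Let $o$ be the centroid of $T$. Write each option as $h=t+\theta$, with $t=h(o)$ and $\theta(o)=0$, and put $\|\theta\|=\max_T|\theta|$. Since $-(T-o)\subseteq(d-1)(T-o)$, we have $\min_T\theta\le-\|\theta\|/d$. If $h$ crosses $T^+$, then $|t|\le\lambda\|\theta\|$.

By symmetry and a union bound, we may fix the size of $A_1$, assume that the ambiguous clause is that of $u_0$, and fix the set $I$ of entries $h_i=t_i+\theta_i$ that cross $T^+$. We may also assume that $1,2\in I$ and that $b=\|\theta_1\|$ is the largest $\|\theta_i\|$ with $i\in I$. Let $E$ be the resulting set of valid shapes. The entries outside $I$ are nowhere positive on $T^+$, so they cut $T$.

We transform the shapes in $E$. Leave the entries outside $I$ unchanged. With $\Lambda=2d\lambda$, define $h_i'=t_i'+\theta_i'$ for $i\in I$ by
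$$\theta_i'=\theta_i-2\theta_1\ \ (i\ne1),\qquad\theta_1'=\frac{\theta_1}\Lambda-\theta_2',\qquad t_i'=\frac{3b+t_i/\lambda}{8d}.$$
Then $\|\theta_i'\|\ge b/2$ and $b/(4d)\le t_i'\le b/(2d)$ for all $i\in I$. So every entry of the new shape cuts $T$.

Moreover, $\theta_1=\Lambda(\theta_1'+\theta_2')$ and $\Lambda(t_1'+t_2')\ge\lambda b\ge t_i$ for all $i\in I$. Hence, pointwise,
$$h_1\le\Lambda(h_1'+h_2'),\qquad h_i\le h_i'+2\Lambda(h_1'+h_2')\ \ (i\in I\setminus\{1\}).$$
Wherever an old entry is positive, some new entry is therefore positive. So the new shape is valid and refutes $T$.

The transformation is an invertible linear map of the $\theta_i$, combined with a scaling and a $\theta$-dependent translation of the $t_i$. By Fubini's theorem, it multiplies volume by $\Lambda^{-(d-1)}(8d\lambda)^{-|I|}$. Its image lies in a bounded region that depends only on $d$. The claim follows from (1). ∎

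*Proof of Theorem 5.1.* Apply Lemma 3.1 to the events "refutes $T$" and "has a clause that is ambiguous for $T$". With probability at least $1-2n^{-2}$, every surviving simplex $T$ has $\mu(T)\le K\log n/n$, and hence, by Lemma 5.2, at most $K\log n$ ambiguous clauses. Assume that this holds.

In each cell $Q$, choose a simplex $T$ whose volume exceeds half the supremum of the volumes of simplices in $Q$. The barycentric coordinates of a point of $Q$ with respect to $T$ are ratios of volumes, so they are at least $-2$. This gives $T\subseteq Q\subseteq T^+$. We record:

- the signs of all members of all clauses at the vertices of $T^+$;
- for each clause that is ambiguous for $T$, one member that is positive on $Q$.

The first item has polynomially many values and determines which clauses are ambiguous. The second then has at most $m^{K\log n}$ values.

Suppose that two cells have the same record, and consider any clause. If a member is positive on $T^+$, it is positive on both cells. If the clause is ambiguous, the recorded member is positive on both. In the remaining case only one member is positive anywhere on $T^+$, and it too must be positive on both. So the union of the cells survives, and they are equal. Thus $s_n$ is at most the number of records, which is at most $n^\kappa$. ∎

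This also bounds the work done by the full simplification method, if it processes the choices in order of arrival. Its working generator has $s_\ell$ members after $\ell$ choices, and at most $m^ms_\ell$ while it processes the next one. Under E-admissibility it therefore almost surely solves only polynomially many linear programs, although the unsimplified generator can be exponentially large.

Polynomial growth does occur. Let $q,q'\in\Delta$ be at distance $\delta$. Take $h$ in a fixed bounded region with $-\delta/4<h(q)<0$ and $h(q')-h(q)\ge\delta/2$, and take $h'$ with $0<h+h'<\delta/4$ in every state. With fillers, these shapes refute $\{q,q'\}$, so $\mu(\{q,q'\})\ge c\delta^{d+1}$. By Lemma 3.1, all cells eventually have diameter $O((\log n/n)^{1/(d+1)})$. They cover $P$, so $s_n\ge c(n/\log n)^{(d-1)/(d+1)}$ eventually if $P$ has non-empty interior.

## 6. Maximality can need superpolynomially many orders

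Let $M$ be a compact convex set with non-empty interior that lies in the interior of $\Delta$. Fix an interior point $o$ of $M$, and consider the dual body
$$\mathcal K=\{h:h(o)=1,\ h\ge0\text{ on }M\}.$$
It is a convex body of dimension $d-1$, whose volume we normalise to one. A *cap* is its intersection with a closed half-space. The *wet part* $\mathcal K(\varepsilon)$ is the union of all caps of volume at most $\varepsilon$. Let
$$\omega(\varepsilon)=\operatorname{vol}\mathcal K(\varepsilon),\qquad f_n=n\,\omega(1/n).$$
We use three results of Bárány and Larman [9]; see also [10]. They hold for large $n$ and small $\varepsilon$.

- **(W1)** The convex hull of $n$ independent uniform points in $\mathcal K$ misses an expected volume of at most $K\omega(1/n)$.
- **(W2)** For each $t\ge1$ there is a $K_t$ with $\omega(t\varepsilon)\le K_t\,\omega(\varepsilon)$.
- **(W3)** We have $c(\log n)^{d-2}\le f_n\le Kn^{1-2/d}$. The lower order is attained by polytopes, and the upper order by bodies with a $C^2$ boundary of positive curvature.

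By polarity, $\mathcal K$ belongs to either class in (W3) whenever $M$ does.

**Theorem 6.1.** *Let $C$ be maximality for $M$. Then:*

1. *$\mathbb E\log s_n\le Kf_n^{1-2/d}$ for all large $n$.*
2. *For every $\epsilon>0$ there is a $c_\epsilon>0$ such that $\Pr(\log s_n\ge c_\epsilon f_n^{1-2/d})\ge1-\epsilon$ for all large $n$.*

*The second statement also holds if $C$ is the union of the maximality rules for $M,M_2,\dots,M_r$, provided that no $M_j$ includes $M$ and that $m\ge r+2$.*

With (W3) and Markov's inequality, this gives the last two rows of the table in Section 1. For a polytope, $\log s_n$ has order $(\log n)^{1/3}$ with three states, $\log n$ with four, and $(\log n)^{9/5}$ with five. For every $M$ as above and $d\ge5$, we obtain $\log s_n/\log n\to\infty$ in probability. The lower bound covers both models with lower expectations in the experiments of [3].

### 6.1. The upper bound

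Only about $f_n$ clauses turn out to matter. The following variant of a bound in [13] shows that convexity limits the number of ways in which they can be satisfied.

**Lemma 6.2.** *Let $h_1,\dots,h_L$ be independent options in $[-1,1]^d$ with densities at most one. The expected number of sets of the form $\{i:h_i\text{ is positive on }Q\}$, with $Q\subseteq\Delta$, is at most $\exp(KL^{1-2/d})$.*

*Proof.* The case $L=0$ is trivial. Otherwise, project the options radially onto the boundary of the cube. The projections have bounded densities, and the options that are positive on $Q$ meet each facet in a convex set.

By Bronshtein's theorem [11; 12, Section 8.4], for $0<\varepsilon\le1$ there are $\exp(K\varepsilon^{-(d-2)/2})$ pairs $B^-\subseteq B^+$ with $\operatorname{vol}(B^+\setminus B^-)\le\varepsilon$ such that every convex subset of a $(d-1)$-dimensional cube lies between the sets of some pair. Choose one pair for each facet. If $X$ projections fall in the gaps of these pairs, this choice accounts for at most $2^X$ of our sets, and $\mathbb E2^X\le(1+K\varepsilon)^L$. The expected total is at most $\exp(K\varepsilon^{-(d-2)/2}+K\varepsilon L)$. Take $\varepsilon=L^{-2/d}$. ∎

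*Proof of Theorem 6.1(1).* Split the sample into two halves. A shape $(h,\text{fillers})$ with $h$ positive on $M$ forces $h$ to be positive on every surviving set. By (1), the law of $h/h(o)$ on this event dominates a constant multiple of the uniform law on $\mathcal K$. After independent thinning, the first half thus supplies a binomial number of independent uniform points of $\mathcal K$, with mean at least $cn$. Let $\Pi$ be their convex hull. By (W1), (W2) and a Chernoff bound,
$$\mathbb E\operatorname{vol}(\mathcal K\setminus\Pi)\le K\omega(1/n).$$
Call an option $h$ *unresolved* if it is positive on $M$ and $h/h(o)\notin\Pi$. Every other option that is positive on $M$ is positive on all surviving sets.

For each triple of distinct positions $i,j,k$, make a list of the differences $u_k-u_i$ from those option sets in the second half for which $u_j-u_i$ is unresolved. Its length $L$ satisfies $\mathbb EL\le Kf_n$. Condition on $\Pi$, on the sizes, and on the options in positions $i$ and $j$. The entries of the list are then independent, with densities at most one. By Lemma 6.2 and Jensen's inequality, the logarithm of the number of positivity patterns on this list has expectation at most $Kf_n^{1-2/d}$.

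Repeat the construction with the halves exchanged. This gives at most $2m^3$ lists in total. It remains to show that two cells with the same patterns on all lists are equal.

Almost surely, every clause has a member $h$ that is positive on $M$. If $h$ is not unresolved, it is positive on both cells. If it is unresolved, all other members of the clause are listed, so each of them is positive on both cells or on neither. If none of them is positive on both, then $h$ must be. So the union of the two cells survives. ∎

### 6.2. The lower bound

**Running Example 6.3.** Take $x\in M$ with first coordinate $\frac25$ and $y\notin M$ with first coordinate $\frac15$. Each of $\{x\}$ and $\{y\}$ survives the clause $\{h,h'\}$, but $\{x,y\}$ does not. So a cell can keep the true mass function $x$ or admit the false one $y$, but not both. ◊

We will find about $f_n^{1-2/d}$ such alternatives that can be settled independently. The false points lie just outside $M$. The true points lie on a sphere inside $M$, as in the usual lower bound for the entropy of convex sets [12].

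*Proof of Theorem 6.1(2).* We treat the union of rules; maximality itself is the case $r=1$. Fix a small $\eta>0$ and put $\varepsilon=\eta/n$. The constants $c$ and $K$ below do not depend on $\eta$, and $n$ is large in terms of $\eta$.

*Fillers.* Choose a finite set $F$ of interior points of $M$ that contains $o$ and, for each $j\ge2$, a point outside $M_j$. There are $m-3\ge r-1$ fillers. By separation, we can choose their ranges so that all fillers cut $F$ and, for each $j\ge2$, one of them is positive on $M_j$.

*Points outside $M$.* For $y$ in the affine hull of $\Delta$, let $\Phi(y)=\{h\in\mathcal K:h(y)\le0\}$. Every cap that misses the constant option $1$ has this form, and this includes all sufficiently small caps. So for $h\in\mathcal K(\varepsilon)$ we can measurably choose $y(h)$ with
$$h\in\Phi(y(h)),\qquad\operatorname{vol}\Phi(y(h))\le\varepsilon.$$
The volume of $\Phi(y)$ is continuous in $y$, zero in the interior of $M$, positive outside $M$, and non-decreasing along rays from $o$. Moreover, $\Phi(y)$ is empty in the interior of $M$. Hence $y(h)$ approaches $\partial M$ uniformly as $\varepsilon\to0$. In particular, $y(h)\in\Delta$.

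For each $y_0\in\partial M$, the hull of $F\cup\{y_0\}$ is a proper compact subset of $M$. So there are a closed ball $B(z,\rho)\subseteq M$, a unit vector $e\in\mathbb L$ and a neighbourhood $U$ of $y_0$ such that
$$\theta\cdot(p-z)>0\quad\text{for all }p\in F\cup U\text{ and all unit vectors }\theta\in\mathbb L\text{ near }e.\tag{3}$$
Finitely many such $U$ cover $\partial M$. For one of them, the set
$$\mathcal W=\{h\in\mathcal K(\varepsilon):h\text{ is positive on }M,\ y(h)\in U\}$$
has volume at least $c\,\omega(\varepsilon)$. Put $L=n\operatorname{vol}\mathcal W$. By (W2) and (W3), $L\ge c_\eta f_n\to\infty$ for some $c_\eta>0$.

*Points inside $M$.* Let $a=L^{-1/d}$. Choose unit vectors $\theta_1,\dots,\theta_J\in\mathbb L$ near $e$, at mutual distances at least $4a$, with
$$J\ge ca^{-(d-2)}=cL^{1-2/d}.$$
Put $x_i=z-\rho\theta_i\in M$. Let $\Omega_i$ consist of the options $h'(p)=\beta\,(\theta\cdot(p-z)+t)$, where $\theta\in\mathbb L$ is a unit vector and
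$$|\theta-\theta_i|\le a,\qquad\rho(1-2a^2)<t<\rho(1-a^2),\qquad1<\beta<2.$$
Its volume has order $a^{d-2}a^2=1/L$. We have $\theta\cdot\theta_i\ge1-a^2/2$, and $\theta\cdot\theta_l\le1-9a^2/2$ for $l\ne i$. Together with (3), this shows that every $h'\in\Omega_i$ satisfies
$$h'(x_i)<0,\qquad h'(x_l)>0\ \ (l\ne i),\qquad h'>\rho/2\ \text{ on }F\cup U.\tag{4}$$

*Many alternatives occur.* Let $E_i$ be the event that the shape is $(h,h',\text{fillers})$ with $0<h(o)<\rho/2$, $h/h(o)\in\mathcal W$ and $h'\in\Omega_i$. With each occurrence of $E_i$ we associate the point $y=y(h/h(o))$. The $E_i$ are disjoint, and (1) gives $c/n\le\Pr(E_i)\le K/n$.

The events that $E_i$ occurs among $A_1,\dots,A_n$ have probabilities bounded away from zero and are pairwise negatively correlated. By Chebyshev's inequality, there is a $c_0>0$ such that at least $2c_0J$ of them hold, with probability tending to one.

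*Few of them are spoiled.* Call an occurrence *spoiled* if some difference between two options of one sampled set, other than its own $h=u_1-u_0$, is positive on $M$ and cuts $\{y\}$. In a fixed bounded region, the options with these two properties have volume at most $K\varepsilon$. Given an occurrence of $E_i$, there are three kinds of differences to consider.

- Differences from other sampled sets are independent of $y$. They spoil it with total probability at most $Kn\varepsilon=K\eta$.
- Differences from its own set that involve a filler spoil it with probability at most $K\varepsilon$, by integrating over that filler first.
- The remaining differences are not positive on $M$. Indeed, $-h$, $-h'$ and $h-h'$ are negative at $o$, while $h'$ and $h'-h$ are negative at $x_i$.

So the expected number of spoiled occurrences is at most $K\eta J$. By Markov's inequality, with probability at least $1-K\eta-o(1)$ there is a set $I$ of at least $c_0J$ indices $i$ for which $E_i$ has an unspoiled occurrence. Fix one for each $i\in I$, with entries $h_i,h_i'$ and point $y_i$.

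*The alternatives are independent.* For $S\subseteq I$, let
$$Z_S=F\cup\{y_i:i\in S\}\cup\{x_i:i\in I\setminus S\}.$$
We claim that $Z_S$ survives. Almost surely, every clause has a member $g$ that is positive on $M$. As our occurrences are unspoiled, $g$ is positive on $Z_S$ unless it is $h_i$ for some $i\in S$. In that case the clause also contains $h_i'$, which is positive on $Z_S$ by (4), because $x_i\notin Z_S$.

If $S\ne S'$, then $Z_S\cup Z_{S'}$ includes $F\cup\{x_i,y_i\}$ for some $i\in I$. In the corresponding option set, $u_0$ is rejected: $h_i$ is positive on $M$, and a filler is positive on each other $M_j$. But $h_i$ cuts $\{y_i\}$, $h_i'$ cuts $\{x_i\}$, and the fillers cut $F$. So the union does not survive.

Hence $s_n\ge2^{|I|}\ge2^{c_0J}$. Since $J\ge c(c_\eta f_n)^{1-2/d}$, taking $\eta$ small in terms of $\epsilon$ completes the proof. ∎

## 7. Conclusion and future work

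The natural extension of random choices converges to the true choice function, but its simplest generator need not settle down. Under E-admissibility with finitely many mass functions it does, and its size then reveals how many there are. Option sets of size three suffice for this. Under any E-admissibility model, the size is at most polynomial. Under maximality, more and more orders remain compatible by trading part of the true credal set for mass functions just outside it. By Proposition 2.2, no further simplification rule can remove them. This lower bound concerns exact representations by orders or disjunctive generators; the list of clauses itself has linear size.

Several questions remain open. We have not optimised the exponent in Theorem 5.1, and Theorem 6.1 determines $\log s_n$ only up to constant factors. For unions of maximality rules we have only a lower bound, and overlapping credal sets may cause faster growth. Finally, Theorem 4.1(2) does not cover choice functions that are vacuous on pairs but not on larger sets.
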